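# Random Active Set Methods Take Exponential Time on Random Strictly Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random active set method of Gu and Gao solves a strictly convex quadratic problem with simple bounds by exchanging a random subset of the infeasible indexes. It terminates with probability one, and on random test problems its iteration count appears almost independent of the dimension $n$. We prove that on their dense test distribution, once the condition number exceeds a constant, the method needs $e^{\Omega(n)}$ iterations with probability $1-e^{-\Omega(n)}$. This holds for every choice of exchange probabilities in their framework, even one that knows the solution, and it persists when all probabilities are scaled down by an arbitrary factor. We prove the same average-case lower bound for the Random-Edge principal pivoting rule. All results also hold for augmented Lagrangian subproblems of Gaussian linear programs.

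## 1. Introduction

This paper concerns the average-case complexity of active set methods for the problem
$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+g^Tx\qquad\text{s.t. }x\ge0, \tag{1.1}
$$
where $Q$ is symmetric positive definite. Such problems are solved repeatedly inside augmented Lagrangian methods and nonnegative matrix factorization. Active set methods are popular for them because they return the exact solution, often after a few linear solves.

Write $[n]=\{1,\dots,n\}$. An inactive set $I\subseteq[n]$ and its active set $A=[n]\setminus I$ determine vectors $x$ and $s$ through
$$
s=Qx+g,\qquad x_A=0,\qquad s_I=0. \tag{1.2}
$$
The *infeasible indexes* form the set $V(I)=\{i\in I:x_i\le0\}\cup\{j\in A:s_j<0\}$, and we put $k(I)=|V(I)|$. If $k(I)=0$, then $x$ solves (1.1). Otherwise the methods considered here exchange some infeasible indexes between $I$ and $A$ and solve (1.2) again.

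Kunisch and Rendl [11] exchange all of $V(I)$, which amounts to a semismooth Newton method [7]. This can cycle, and safeguards were developed in [1, 9]. Its iteration count can also grow under mesh refinement on obstacle problems [14]. Gu and Gao [6] replaced the safeguards by randomness. Their random active set method (RAS) exchanges each infeasible index independently, with a probability in $[\sigma,1-\sigma]$. They proved termination with probability one. On dense randomly rotated matrices they observed fewer than 50 linear solves on average, with little dependence on $n$. They asked for stronger convergence results and for theory to guide the choice of probabilities.

The other standard randomization is Random-Edge, the principal pivoting rule that exchanges one uniformly chosen infeasible index. Morris [13] constructed nonsymmetric P-matrix complementarity problems on which it is exponentially slow; see also [4]. Superpolynomial lower bounds are known for Random-Edge on abstract cubes [12] and for the simplex rule of the same name [5]. These bounds all use specially constructed instances. For random instances, the classical results point the other way. In particular, Todd [17] showed that the lexicographic Lemke algorithm takes $O(n^2)$ expected pivots under nondegeneracy and sign-invariance assumptions.

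We show that both randomized methods are exponentially slow on almost all instances from two natural distributions with bounded condition number. One is the dense benchmark of [6], which is sign-invariant. Let $\kappa$ be the conditioning parameter of the distribution. With probability $1-e^{-\Omega(n)}$ over the instance, the following hold from the usual start $I=\emptyset$ and from almost every other start.

- If $\log\kappa\ge C/\sigma^2$, then RAS takes $e^{c\sigma n}$ iterations, however its probabilities are chosen (Theorem 3.4).
- If $\kappa$ exceeds an absolute constant, then Random-Edge takes $e^{cn}$ iterations (Theorem 4.3).
- If $\kappa\ge\kappa_0(\sigma)$, then RAS remains exponential when its probabilities are multiplied by any $p\in(0,1]$ (Theorem 4.4).

During all these iterations, a fixed fraction of the indexes stays infeasible. The instances themselves are easy: for fixed $\kappa$, gradient projection converges linearly at a rate independent of $n$. We know of no earlier average-case exponential lower bound for a randomized pivoting rule. Our constants are very large, so the results are asymptotic and do not conflict with the experiments in [6].

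The idea is as follows. For ill-conditioned $Q$, a nearly nonnegative $x$ lies close to a low-dimensional subspace determined by $I$. That subspace must therefore have a large overlap with the all-ones vector. We show that a block of random exchanges destroys this overlap, wherever it starts. A method with short steps might hope to correct the damage as it occurs. However, staying nearly optimal has a separate cost in probability on every dyadic time scale. These costs add up to more than a random choice among the infeasible indexes can supply.

Section 2 describes the random problems and their geometry. Section 3 proves the lower bound for RAS. Section 4 treats small probabilities and Random-Edge. Section 5 concludes.

## 2. Random problems

We consider two distributions, each with a parameter $\kappa>1$.

**Hard case.** Let $Q=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^T$, where $O$ is a Haar distributed orthogonal matrix and the eigenvalues satisfy $\lambda_j\ge\kappa^{1/n}\lambda_{j+1}>0$. Let $g$ be uniform on $[-\frac12,\frac12]^n$ and independent of $O$. The choice $\lambda_j=\kappa^{(n-j)/(n-1)}$ has condition number $\kappa$ and is the benchmark of [6, Section 4.3].

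**Gaussian case.** Let $r=\lfloor n/2\rfloor$ and $\mu=\kappa^{-1/2}$. Let $G\in\mathbb R^{r\times n}$ have $N(0,1/n)$ entries and let $\hat x,\hat s$ be uniform on $[1,2]^n$, all independent. Put
$$
Q=\mu^{-1}G^TG+\mu\,\mathrm{Id},\qquad g=\hat s-Q\hat x .
$$
Then (1.1) is a proximal augmented Lagrangian subproblem for $\min\{\hat s^Tx: Gx=G\hat x,\ x\ge0\}$, a random linear program of the type introduced in [18]. The condition number is $O(\kappa)$ with high probability. The law of $Q$ is invariant under orthogonal conjugation, so we may again write $Q=O\operatorname{diag}(\lambda_j)O^T$ with $\lambda_1\ge\dots\ge\lambda_n$ and with $O$ Haar distributed, independently of the eigenvalues and of $\hat x,\hat s$.

We write $\oplus$ for symmetric difference and call $|I\oplus J|$ the distance between $I$ and $J$. The space of vectors vanishing outside $B$ is $\mathbb R^B$, the orthogonal projector onto $W$ is $P_W$, and the all-ones vector is $\mathbf 1$. The binary entropy function, in natural logarithms, is $H$. For $\varepsilon\le\frac12$, at most $e^{H(\varepsilon)n}$ subsets of $[n]$ have size at most $\varepsilon n$. Throughout, $n$ exceeds a sufficiently large absolute constant. Define
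$$
b=e^{-90}/100,\qquad \alpha=b^2,\qquad \mathcal N_\varepsilon=\{I:k(I)\le\varepsilon n\},\qquad \mathcal N=\mathcal N_\alpha .
$$
The sets in $\mathcal N$ are called *nearly optimal*.

Lemma 2.1 counts these sets and is standard [15, 16]. Lemmas 2.2 and 2.3 are estimates for random subspaces in the style of Kashin [10]. Lemma 2.4 uses them to locate $x$ and $s$ for all nearly optimal sets at once.

**Lemma 2.1.** *Almost surely, $x+s$ has no zero entry for any $I$, and $|\mathcal N_\varepsilon|\le e^{H(\varepsilon)n}$ for all $\varepsilon\le\frac12$.*

*Proof.* Given $Q$, the vector $g$ has a density, and $w=x+s$ is an invertible linear function of $g$. This proves the first claim. For $I\ne I'$ we then have $x\ne x'$, so
$$
0<(x-x')^TQ(x-x')=(x-x')^T(s-s')=-\sum_{i\in I\oplus I'}w_iw_i' .
$$
Hence $V(I)\ne V(I')$. The map $V$ is therefore injective, which gives the count. ∎

Call a subspace $W\subseteq\mathbb R^n$ *spread* if
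$$
\|z_F\|\ge\exp\Big(-\frac{9n}{|F|-\dim W}\Big)\|z\|\qquad\text{for all }z\in W\text{ and all }F\subseteq[n]\text{ with }|F|>\dim W .
$$
Let $L_j$ be the span of the first $j$ columns of $O$. In the hard case put $\hat x=Q^{-1}g$ and $\hat s=g$. In both cases define
$$
X_d=L_{d+1}^\perp+\mathbb R\hat x,\qquad S_d=L_{n-d-1}+\mathbb R\hat s\qquad(1\le d\le n-2).
$$
These spaces shrink as $d$ grows, and almost surely they have codimension $d$.

**Lemma 2.2.** *With probability at least $1-e^{-n}$, all the spaces $X_d,S_d,X_d^\perp,S_d^\perp$ are spread.*

*Proof.* Let $\xi$ be a standard Gaussian vector and $z=\xi/\|\xi\|$. Then $z$ is independent of $\|\xi\|$, and $\mathbb P(\|\xi\|^2\le4n)\ge\frac34$. For $u>0$ it follows that
$$
\tfrac34\,\mathbb P(\|z_F\|\le u)\le\mathbb P(\|\xi_F\|^2\le4u^2n)\le e^{2n}\,\mathbb E\,e^{-\|\xi_F\|^2/(2u^2)}\le e^{2n}u^{|F|}.
$$
Let $W$ be a Haar rotation of a fixed $j$-dimensional subspace, let $|F|>j$, and put $t=e^{-9n/(|F|-j)}$. The unit sphere of the fixed subspace has a $t$-net with at most $(3/t)^j$ points. So the probability that some unit vector $z\in W$ has $\|z_F\|\le t$ is at most
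$$
(3/t)^j\cdot\tfrac43e^{2n}(2t)^{|F|}\le60^ne^{-9n}.
$$

Each space in the lemma involves just one of the uniformly distributed vectors of its model. If that vector were standard Gaussian, the space would have a rotation invariant law and the bound would apply. The uniform densities on $[-\frac12,\frac12]^n$ and $[1,2]^n$ are at most $19^n$ times the Gaussian density. A union bound over the spaces and the sets $F$ gives failure probability at most $4n(2\cdot19\cdot60)^ne^{-9n}\le e^{-n}$. ∎

**Lemma 2.3.** *Let $W$ be spread.*

(a) *If $z\in\mathbb R^B$ and $\operatorname{codim}W\ge|B|+m$ with $m\ge1$, then $\|z\|\le2e^{9n/m}\operatorname{dist}(z,W)$.*

(b) *If $\dim W\le0.7n$ and $\operatorname{dist}(z,W)\le e^{-100}\|z\|$, then $\|z\|_1\ge10b\sqrt n\,\|z\|$.*

*Proof.* For (a), take $F=[n]\setminus B$. Then $\|P_Wz\|\le e^{9n/m}\|(P_Wz)_F\|\le e^{9n/m}\operatorname{dist}(z,W)$, and the triangle inequality gives the claim.

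For (b), let $\|z\|=1$ and let $F$ index the $\lceil0.8n\rceil$ entries of smallest modulus. Then
$$
\|z_F\|\ge e^{-90}(1-e^{-100})-e^{-100}\ge e^{-90}/2 .
$$
So at least $0.2n$ entries have modulus at least $e^{-90}/(2\sqrt n)$. ∎

If $I\in\mathcal N$, then $x$ and $s$ have at most $\alpha n$ negative entries. By the Cauchy–Schwarz inequality, their negative parts satisfy
$$
\|x^-\|_1\le b\sqrt n\,\|x\|,\qquad\|s^-\|_1\le b\sqrt n\,\|s\|. \tag{2.1}
$$
Call an integer $m$ *admissible* if $1\le m\le n/100$ and $\log\kappa\ge20(n/m)^2$.

**Lemma 2.4.** *There is an absolute constant $c_0>0$ such that, in both cases, the following holds with probability at least $1-e^{-c_0n}$. For every admissible $m$ and every $I\in\mathcal N$, we have $n/3\le|I|\le2n/3$ and*
$$
\operatorname{dist}(x,X_{|I|-3m})\le e^{-10n/m}\|x\|,\qquad \operatorname{dist}(s,S_{|A|-3m})\le e^{-10n/m}\|s\|. \tag{2.2}
$$

*Proof.* We use the conclusions of Lemmas 2.1 and 2.2 throughout.

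**Case 1: the hard case.** For a diagonal sign matrix $\Sigma$, the map $(Q,g)\mapsto(\Sigma Q\Sigma,\Sigma g)$ preserves the distribution and sends $x+s$ to $\Sigma(x+s)$. So for each fixed $I$, the set $V(I)$ is uniformly distributed, and $\mathbb P(I\in\mathcal N)\le2^{-n}e^{H(\alpha)n}$. By Hoeffding's inequality, at most a fraction $2e^{-n/18}$ of all sets have size outside $[n/3,2n/3]$. Since $H(\alpha)<1/100$, the size bound follows by a union bound.

The equations $x=Q^{-1}s-\hat x$ and $s=Qx+\hat s$ give
$$
\operatorname{dist}(x,X_d)\le\|s\|/\lambda_{d+1},\qquad\operatorname{dist}(s,S_d)\le\lambda_{n-d}\|x\|. \tag{2.3}
$$
Apply Lemma 2.3(a) to $s$ with $S_{|A|+m}$, and to $x$ with $X_{|I|+m}$. This yields
$$
\|s\|\le2e^{9n/m}\lambda_{|I|-m}\|x\|,\qquad\|x\|\le2e^{9n/m}\|s\|/\lambda_{|I|+m+1}.
$$
Substitute these bounds into (2.3), with $d=|I|-3m$ and $d=|A|-3m$ respectively. Both relative distances are at most $2e^{9n/m}\kappa^{-m/n}\le e^{-10n/m}$.

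**Case 2: the Gaussian case.** With probability at least $1-2e^{-nt^2/2}$, the singular values of $G$ lie within $\sqrt{r/n}+t$ of $1$ [2, Theorem II.13]. Put $P=P_{L_r}$. By this estimate and concentration on the sphere, outside an event of probability $e^{-\Omega(n)}$ we have
$$
\lambda_r\ge\frac1{16\mu},\qquad\lambda_{r+1}=\mu,\qquad\|P\hat x\|\ge\frac{\sqrt n}2,\qquad\|(\mathrm{Id}-P)\hat s\|\ge\frac{\sqrt n}2 .
$$
Admissibility gives $\mu\le e^{-1000n/m}$. Let $\omega=\max(\|x\|,\|s\|,\sqrt n)$. From $s-\hat s=Q(x-\hat x)$ we obtain
$$
\|P(x-\hat x)\|\le48\mu\omega,\qquad\|(\mathrm{Id}-P)(s-\hat s)\|\le48\mu\omega. \tag{2.4}
$$
In particular, $\operatorname{dist}(x,X_{r-1})$ and $\operatorname{dist}(s,S_{n-r-1})$ are at most $48\mu\omega$.

Since $(x-\hat x)^T(s-\hat s)\ge0$ and $x^Ts=0$, we have $\hat s^Tx+\hat x^Ts\le4n$. If $\omega=\|x\|$, then Lemma 2.3(b) and (2.1) give
$$
\hat s^Tx+\hat x^Ts\ge\|x\|_1-3\|x^-\|_1-2\|s^-\|_1\ge5b\sqrt n\,\omega .
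$$
The case $\omega=\|s\|$ is symmetric. Hence $\omega\le\sqrt n/b$ in all cases.

Now (2.4) gives $\|x\|,\|s\|\ge\sqrt n/4$. The relative distances of $x$ from $X_{r-1}$ and of $s$ from $S_{n-r-1}$ are therefore at most $192\mu/b\le e^{-10n/m}$. By Lemma 2.3(a), this forces $|I|\ge r-m$ and $|A|\ge n-r-m$, which implies the size bound. It also implies $X_{r-1}\subseteq X_{|I|-3m}$ and $S_{n-r-1}\subseteq S_{|A|-3m}$, proving (2.2). ∎

We call an instance *typical* if the conclusions of Lemmas 2.1, 2.2 and 2.4 hold. In both cases, an instance is typical with probability $1-e^{-\Omega(n)}$, uniformly in $\kappa$. **From now on a typical instance is fixed.** All remaining randomness comes from the algorithm, and no constant depends on the instance.

A starting set is *cold* if its distance from $\mathcal N$ is at least $n/4$. By Lemma 2.1 and Hoeffding's inequality, all but a fraction $e^{H(\alpha)n-n/8}\le e^{-n/10}$ of the sets are cold. By Lemma 2.4, the sets $\emptyset$ and $[n]$ are cold whenever an admissible $m$ exists, as it does in every theorem below.

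## 3. Random active set method

We state RAS with an additional scale parameter $p$. For $p=1$, this is the generic method of [6] in exact arithmetic and with zero tolerance. The tuned method of [6] uses six probabilities between $0.01$ and $0.98$, so it is covered by $p=1$ and $\sigma=0.01$.

**Algorithm 3.1 (RAS with scale $p$).**

- **Step 0:** Fix $\sigma\in(0,\frac12]$, $p\in(0,1]$ and a starting set $I$.
- **Step 1:** Solve (1.2). If $V(I)=\emptyset$, stop.
- **Step 2:** Choose $p_i\in[\sigma p,(1-\sigma)p]$ for each $i\in V(I)$. Form a set $F$ by including each $i\in V(I)$ independently with probability $p_i$.
- **Step 3:** Replace $I$ by $I\oplus F$ and return to Step 1.

The choice of the $p_i$ may depend on the whole history and on the instance, including its solution.

The analysis can be run on either of two *sides*. On the primal side, put $B=I$, $z=x$ and $W_d=X_d$. On the dual side, put $B=A$, $z=s$ and $W_d=S_d$. We call $B$ nearly optimal if the corresponding $I$ is. Define
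$$
\psi_d(B)=\|P_{W_d\cap\mathbb R^B}\mathbf 1\|^2\in[0,n].
$$
Deleting an element of $B$ cannot increase $\psi_d(B)$. Lemma 3.1 shows that this quantity is large at nearly optimal sets. Lemmas 3.2 and 3.3 show that random deletions make it small, and Theorem 3.4 follows.

**Lemma 3.1.** *If $m$ is admissible and $B$ is nearly optimal, then $\psi_{|B|-3m}(B)\ge\alpha n$.*

*Proof.* Let $W=W_{|B|-3m}$ and $\rho=P_{W\cap\mathbb R^B}\mathbf 1$. Since $(W\cap\mathbb R^B)^\perp=W^\perp+\mathbb R^{[n]\setminus B}$, there is $u\in W^\perp$ with $u_B=(\mathbf 1-\rho)_B$. We have $\|u_B\|\le\sqrt n$. The space $W^\perp$ is spread and has dimension $|B|-3m$, so $\|u\|\le e^{3n/m}\sqrt n$.

As $\dim W\le0.7n$, Lemma 2.3(b), (2.1) and (2.2) give
$$
8b\sqrt n\,\|z\|\le\mathbf 1^Tz=\rho^Tz+u^Tz\le\big(\|\rho\|+e^{-7n/m}\sqrt n\big)\|z\| .
$$
Since $z\ne0$ and $e^{-7n/m}\le b$, we get $\|\rho\|\ge b\sqrt n$. ∎

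**Lemma 3.2.** *Let $\beta\in(0,1)$ and $c_\beta=\frac12\beta e^{-72/\beta}$. Suppose that $1\le d\le n-2$ and that $\nu=|B|-d+1$ lies in $[1,\beta n/4]$. Then there is a set $Z_d(B)\subseteq B$ of size at most $\beta n$ such that*
$$
\psi_d(B\setminus\{i\})\le(1-c_\beta/\nu)\,\psi_d(B)\qquad\text{for all }i\in B\setminus Z_d(B).
$$

*Proof.* Let $P$ project onto $W_d\cap\mathbb R^B$ and let $\rho=P\mathbf 1$. We may assume $\rho\ne0$. Since $W_d$ is spread, a vector in it with $n-d+1$ zero entries vanishes. Hence $\operatorname{tr}P=\dim(W_d\cap\mathbb R^B)\le\nu$, and the set $Z'=\{i\in B:P_{ii}>2\nu/(\beta n)\}$ has size at most $\beta n/2$.

Let $Z''=\{i\in B:|\rho_i|<e^{-36/\beta}\|\rho\|/\sqrt n\}$ and $F=Z''\cup([n]\setminus B)$. Then $\|\rho_F\|<e^{-36/\beta}\|\rho\|$. If $|Z''|\ge\beta n/2$, then $|F|-\dim W_d\ge\beta n/4$, which contradicts spreadness. So $Z_d(B)=Z'\cup Z''$ has size at most $\beta n$.

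For $i\in B\setminus Z_d(B)$ we have $\rho_i\neq0$, so $Pe_i\ne0$. Deleting $i$ restricts the space to the orthogonal complement of $Pe_i$. This lowers $\psi_d$ by $\rho_i^2/P_{ii}\ge c_\beta\|\rho\|^2/\nu$. ∎

We put $Z_d(B)=\emptyset$ when $d$ or $\nu$ is outside the stated range.

**Lemma 3.3.** *For every $\beta\in(0,1)$ there is $\theta\in(0,\frac1{100}]$ with the following property. Let $m$ be admissible and let $h$ be an integer with $m/\theta\le h\le\beta n/8$. Fix a side and a set $B_0$, and put $d=|B_0|-h-3m$. For $1\le t\le h$, let $B_t=B_{t-1}\setminus\{j_t\}$, where the random elements $j_t\in B_{t-1}$ are adapted to a filtration $(\mathcal F_t)$. Put*
$$
q_t=\mathbb P\big(j_t\notin Z_d(B_{t-1})\mid\mathcal F_{t-1}\big).
$$
*Then*
$$
\mathbb P\big(B_h\text{ is nearly optimal and }q_t\ge\tfrac1{10}\text{ for all }t\big)\le e^{-m}.
$$

*Proof.* By Lemma 2.4, we may assume $n/3\le|B_0|-h\le2n/3$. Then Lemma 3.2 applies to $B_{t-1}$ with $\nu_t=h-t+3m+2$, because $\nu_t\le2h\le\beta n/4$. Also
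$$
\sum_{t=1}^h\frac1{\nu_t}\ge\log\frac h{5m}\ge\log\frac1{5\theta}.
$$
Let $\chi_t$ be the indicator of $j_t\notin Z_d(B_{t-1})$. If $B_h$ is nearly optimal, Lemmas 3.1 and 3.2 give $\sum_t\chi_t/\nu_t\le\Lambda$, where $\Lambda=c_\beta^{-1}\log(1/\alpha)$.

Since $m/\nu_t\le1$, we have $\mathbb E[e^{-m\chi_t/\nu_t}\mid\mathcal F_{t-1}]\le e^{-mq_t/(2\nu_t)}$. Therefore
$$
\mathbb E\exp\Big(m\sum_{t=1}^h\frac{q_t/2-\chi_t}{\nu_t}\Big)\le1 .
$$
Choose $\theta$ so that $\frac1{20}\log\frac1{5\theta}\ge\Lambda+1$. On the event in the lemma, the exponent is then at least $m$. Markov's inequality completes the proof. ∎

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds on every typical instance. Let $p=1$, $n\ge C/\sigma$ and $\log\kappa\ge C/\sigma^2$. Run Algorithm 3.1 with any choice of probabilities, from any set with more than $\alpha n$ infeasible indexes. With probability at least $1-e^{-c\sigma n}$, each of the first $e^{c\sigma n}$ iterates has more than $\alpha n$ infeasible indexes.*

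*Proof.* Condition on a history that ends at some $I\notin\mathcal N$, and on the chosen $p_i$. By a union bound, it suffices to show that the next iterate $I'$ satisfies $\mathbb P(I'\in\mathcal N)\le e^{-2c\sigma n}$.

Let $B$ be $I'$ or its complement, and put $\pi_i=\mathbb P(i\in B)$. Choose the side so that $V'=\{i\in V(I):\pi_i\ge\frac12\}$ has at least $\alpha n/2$ elements. Since $\pi_i\le1-\sigma$ on $V'$, we can generate $B$ in two stages:

1. Generate a set $B^+$ in the same way as $B$, but with $\pi_i$ replaced by $\pi_i/(1-\sigma)$ for $i\in V'$.
2. Delete each element of $R=B^+\cap V'$ independently with probability $\sigma$.

Let $h'$ be the number of deletions. By Chernoff's bounds, outside an event of probability $3e^{-\sigma\alpha n/64}$ we have
$$
|R|\ge\alpha n/8,\qquad\sigma|R|/2\le h'\le3|R|/4 .
$$

Take $\beta=\alpha/64$, take $\theta$ from Lemma 3.3, and put $h=\lfloor\sigma\beta n/8\rfloor$ and $m=\lfloor\theta h\rfloor$. Then $h\le h'$, and $m$ is admissible if $C$ is large. Perform the deletions in uniformly random order. Condition on $B^+$, on $h'$, and on all but the last $h$ deletions.

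Each remaining deletion is uniform over at least $|R|/4\ge2\beta n$ elements, so $q_t\ge\frac12$ in Lemma 3.3. Hence $\mathbb P(I'\in\mathcal N)\le e^{-m}+3e^{-\sigma\alpha n/64}$. This is at most $e^{-2c\sigma n}$ for suitable $c$ and $C$. ∎

## 4. Probability setting

Theorem 3.4 suggests making the probabilities small, so that the method sees the effect of a few exchanges before making more. Random-Edge is the extreme form of this remedy. In this section we show that the remedy fails.

We compare the method with the simple random walk $J_t=J_{t-1}\oplus\{i_t\}$, in which the draws $i_t$ are independent and uniform on $[n]$. Lemma 4.1 says that the midpoint of a stretch of this walk is rarely nearly optimal, even given which indexes the stretch uses. Proposition 4.2 applies the lemma on many time scales at once. Theorems 4.3 and 4.4 then follow by a change of measure.

**Lemma 4.1.** *For every $K\ge1$ there are $\beta,\gamma\in(0,1)$ and $C>0$ such that the following holds when $C\le\ell\le\beta n/8$ and $\log\kappa\ge C(n/\ell)^2$. Start the walk at any set $J$, let $M$ be the multiset $\{i_1,\dots,i_{2\ell}\}$, and put $q(J,M)=\mathbb P(J_\ell\in\mathcal N\mid M)$. Then*
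$$
\mathbb P\big(q(J,M)>e^{-2\gamma\ell}\big)\le e^{-K\ell}.
$$

*Proof.* Let $\beta$ be small, take $\theta$ from Lemma 3.3, and put $m=\lfloor\theta\ell/4\rfloor$. For large $C$, this $m$ is admissible. We first discard some exceptional multisets.

Each draw repeats an earlier one with conditional probability at most $2\ell/n\le\beta$. So the probability of at least $\ell/100$ repetitions is at most $4^\ell\beta^{\ell/100}$.

Let $D=J$ on the primal side and $D=[n]\setminus J$ on the dual side. Consider the sets $Z_d(B)$, on both sides, for which
$$
B=D\oplus\bigoplus_{t\in U}\{i_t\},\qquad U\subseteq[\ell],\qquad1\le|B|-d-3m\le\ell .
$$
There are at most $2\ell\,2^\ell$ such sets, and they depend only on the first $\ell$ draws. Let $E$ be the event that one of them contains at least $\ell/10$ of the last $\ell$ draws. Then $\mathbb P(E)\le2\ell\,4^\ell\beta^{\ell/10}$.

By Markov's inequality, if $\beta$ is small enough in terms of $K$, then with probability at least $1-e^{-K\ell}$ the multiset $M$ has fewer than $\ell/100$ repetitions and satisfies $\mathbb P(E\mid M)\le e^{-\ell}$. Fix such an $M$.

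At least $1.98\ell$ indexes occur exactly once in $M$. Let $R$ be the set of those that lie in $D$, and choose the side so that $|R|\ge0.99\ell$. Let $h$ be the number of elements of $R$ among the first $\ell$ draws. Given $M$, the order of the draws is uniform. Hoeffding's inequality for sampling without replacement [8] shows that $|R|/3\le h\le2|R|/3$, except with probability $2e^{-\ell/20}$. In this range, $m/\theta\le h\le\ell\le\beta n/8$.

Condition further on the set of positions occupied by $R$, with $h$ in this range, and on the draws at all other positions. The elements of $R$ still appear in a uniformly random order $j_1,j_2,\dots$. Obtain $B_0$ from $D$ by applying those of the first $\ell$ draws that are not in $R$. Then $R\subseteq B_0$, and $B_h=B_0\setminus\{j_1,\dots,j_h\}$ is the set corresponding to $J_\ell$ on the chosen side.

The sets $Z_d(B_{t-1})$ of Lemma 3.3 are among those in the definition of $E$. At least $0.33\ell$ elements of $R$ occur among the last $\ell$ draws. So if $E$ fails, then at every step $t\le h$, at least $0.23\ell$ of the at most $2\ell$ unused elements of $R$ lie outside $Z_d(B_{t-1})$. This means that $q_t\ge\frac1{10}$ for all $t$. Lemma 3.3 now gives
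$$
q(J,M)\le2e^{-\ell/20}+e^{-\ell}+e^{-m}\le e^{-\theta\ell/5}
$$
for large $C$. Take $\gamma=\theta/10$. ∎

The point of the next statement is that $K$ can be arbitrarily large.

**Proposition 4.2.** *For all $a\in(0,1)$ and $K\ge1$ there are $\zeta,\kappa_0,n_0>0$ such that the following holds when $\kappa\ge\kappa_0$ and $n\ge n_0$. Let $\mathcal N^+$ consist of the sets within distance $\zeta n$ of $\mathcal N$. For the simple random walk from any start,*
$$
\mathbb P\big(\#\{0\le t<n:J_t\in\mathcal N^+\}\ge an\big)\le e^{-Kn}.
$$

*Proof.* Put $K'=8(K+1)/a$, and apply Lemma 4.1 with $K'+1$ to obtain $\beta,\gamma,C$. Define
$$
N=\lceil K'/\gamma\rceil,\qquad\ell_1=\lfloor2^{-N}a\beta n/8\rfloor,\qquad\ell_j=2^{j-1}\ell_1\quad(1\le j\le N).
$$
For large $n$, the ratio $n/\ell_1$ is bounded. So we can choose $\kappa_0$ and $n_0$ such that Lemma 4.1 applies to every $\ell_j$, and $\zeta\le\frac12$ such that $H(\zeta)n\le\gamma\ell_1$.

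Call a block of $2\ell_j$ consecutive steps *regular* if, given its starting set $J$ and its multiset $M$, its midpoint lies in $\mathcal N^+$ with probability at most $e^{-\gamma\ell_j}$. This probability is at most $\sum_{|F|\le\zeta n}q(J\oplus F,M)$, and the sum has at most $e^{\gamma\ell_j}$ terms. Lemma 4.1 therefore gives
$$
\mathbb P(\text{the block is irregular}\mid\text{the walk before the block})\le e^{-K'\ell_j}. \tag{4.1}
$$

Let $n'\le2n$ be the least multiple of $2\ell_N$ that is at least $n$. For a shift $u\in\{0,\dots,2\ell_N-1\}$, cut the time interval $[u,u+n']$ into *level $j$ blocks* of length $2\ell_j$. Let $Y_j$ be $\ell_j$ times the number of level $j$ blocks whose midpoint lies in $\mathcal N^+$.

Suppose that the event in the proposition occurs. Then at least $an/2$ visits to $\mathcal N^+$ take place at times in $[2\ell_N,n)$. Each such time is a level $j$ midpoint for a fraction $1/(2\ell_j)$ of the shifts. Averaging over the shifts shows that some $u$ has
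$$
\sum_{j=1}^NY_j\ge Nan/4. \tag{4.2}
$$

Now fix $u$. Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ comes from regular blocks and $Y_j''$ from irregular ones. There are at most $n/\ell_j$ blocks on level $j$. Applying (4.1) to them in order gives $\mathbb E\,e^{K'Y_j''}\le2^{n/\ell_j}$. Hence
$$
\mathbb P(Y_j''\ge an/8)\le2^{n/\ell_1}e^{-(K+1)n}. \tag{4.3}
$$

For the regular blocks, we reveal the walk from coarse levels to fine ones. Let $\mathcal H_j$ be generated by the first $u$ draws and the multisets of all level $j$ blocks, and let $\mathcal H_0$ be generated by all draws. Then $\mathcal H_N\subseteq\dots\subseteq\mathcal H_0$. The starting sets and the regularity of the level $j$ blocks are $\mathcal H_j$-measurable, and $Y_j'$ is $\mathcal H_{j-1}$-measurable.

Given $\mathcal H_j$, the orders inside the level $j$ blocks are independent and uniform. By regularity, $\mathbb E[e^{\gamma Y_j'}\mid\mathcal H_j]\le2^{n/\ell_j}$. Conditioning successively on $\mathcal H_1,\dots,\mathcal H_N$ gives $\mathbb E\,e^{\gamma\sum_jY_j'}\le4^{n/\ell_1}$. Hence
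$$
\mathbb P\Big(\sum_jY_j'\ge Nan/8\Big)\le4^{n/\ell_1}e^{-(K+1)n}. \tag{4.4}
$$

Inequality (4.2) implies one of the events in (4.3) or (4.4). Summing over the levels and the shifts gives probability $O(n)\,e^{-(K+1)n}$, which is at most $e^{-Kn}$ for large $n$. ∎

We now define a broad class of methods. In an iteration at $I$, the method chooses a length $h\ge1$, draws a list of $h$ indexes one after another, and exchanges them. We call the method *$\Gamma$-diffuse* if, given everything that has happened so far, each index has probability at most $\Gamma/k(I)$ of being drawn next. Random-Edge is $1$-diffuse, with $h=1$.

**Theorem 4.3.** *For every $\Gamma\ge1$ there are $\varepsilon,\zeta,c,\kappa_0,n_0>0$ such that the following holds on every typical instance with $\kappa\ge\kappa_0$ and $n\ge n_0$. Run a $\Gamma$-diffuse method, with lists of length at most $\zeta n$, from a cold start. With probability at least $1-e^{-cn}$, each of the first $e^{cn}$ iterates has more than $\varepsilon n$ infeasible indexes. In particular, this holds for Random-Edge with absolute constants.*

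*Proof.* Define $\delta$ by $\sqrt{8\delta}=e^{-4}\alpha/\Gamma$, and put $T=\lfloor\delta n\rfloor$. Choose $\varepsilon\in(0,\alpha)$ with $H(\varepsilon)\le\delta$. Apply Proposition 4.2 with
$$
a=\delta/\log(1/\varepsilon),\qquad K=1+\log(\Gamma/\varepsilon).
$$

We first bound the probability that the simple random walk moves from $J$ to a prescribed set $J'$ in exactly $T$ steps. This requires $|J\oplus J'|\le T$, and every index outside $J\oplus J'$ must be drawn an even number of times. So at least $T/2$ draws lie in $J\oplus J'$ or repeat an earlier draw. The probability is therefore at most
$$
2^T(2T/n)^{T/2}\le(e^{-4}\alpha/\Gamma)^T. \tag{4.5}
$$

Concatenate the lists drawn by the method, and let $\tilde J_t$ be the set obtained after $t$ single exchanges. Let $\tau$ be the number of exchanges made when an iterate first lies in $\mathcal N_\varepsilon$. The start is cold, so $\tau\ge n/4\ge T$.

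For $t<\tau$, each index is drawn next with conditional probability at most $\Gamma/(\varepsilon n)$. The current iterate is within distance $\zeta n$ of $\tilde J_t$. So if $\tilde J_t\notin\mathcal N^+$, that iterate is not in $\mathcal N$, and the bound improves to $\Gamma/(\alpha n)$.

Fix $t\ge0$ and condition on the history up to exchange $t$. We bound $\mathbb P(\tau=t+T)$ by summing over the $n^T$ possible paths of length $T$ from $\tilde J_t$. There are two kinds.

1. Some paths have at least $an$ of their first $T$ sets in $\mathcal N^+$. By Proposition 4.2, there are at most $e^{-Kn}n^T$ of them. They contribute at most $e^{-Kn}(\Gamma/\varepsilon)^T\le e^{-n}$.
2. Each other path contributes at most $(\Gamma/(\alpha n))^T\varepsilon^{-an}$, and it contributes only if it ends in $\mathcal N_\varepsilon$. By (4.5) and Lemma 2.1, these paths contribute at most $\varepsilon^{-an}|\mathcal N_\varepsilon|e^{-4T}\le e^{2\delta n-4T}$ in total.

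Thus $\mathbb P(\tau=t+T)\le e^{-\delta n}$ for every $t\ge0$, once $n$ is large. The first $e^{cn}$ iterations contain at most $ne^{cn}$ exchanges. A union bound with $c=\delta/3$ proves the theorem. ∎

The two lower bounds together cover every scale of probabilities.

**Theorem 4.4.** *For every $\sigma\in(0,\frac12]$ there are $\varepsilon,c,\kappa_0,n_0>0$ such that the following holds on every typical instance with $\kappa\ge\kappa_0$ and $n\ge n_0$. Run Algorithm 3.1 from a cold start, with any $p\in(0,1]$ and any choice of probabilities. With probability at least $1-e^{-cn}$, each of the first $e^{cn}$ iterates has more than $\varepsilon n$ infeasible indexes. Iterations that exchange nothing are not counted.*

*Proof.* Take $\varepsilon$ and $\zeta$ from Theorem 4.3 with $\Gamma=4/\sigma$. By decreasing $\zeta$, we may assume $\zeta\le\varepsilon/2$. Put $p_0=\zeta/10$.

**Case 1: $p\ge p_0$.** All probabilities lie in $[\sigma p_0,1-\sigma p_0]$, so Theorem 3.4 applies with $\sigma p_0$ in place of $\sigma$. Outside $\mathcal N$, an iteration exchanges nothing with probability at most $e^{-\sigma p_0\alpha n}$. For small $c$, such an iteration is therefore exponentially unlikely to occur among the first $e^{cn}$.

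**Case 2: $p<p_0$.** Generate each nonempty exchange by first drawing its size $h$ and then listing its elements in uniformly random order. Given $h$, the probability of a list is proportional to the product of the odds $p_i/(1-p_i)$ of its entries. These odds lie in $[\sigma p,2p]$.

Condition on an initial part of the list, and let $i,i'$ be two unused infeasible indexes. Swapping the names $i$ and $i'$ is a bijection between the completions that continue with $i$ and those that continue with $i'$. It changes each probability by a factor of at most $2/\sigma$. So if $h\le k(I)/2$, each index comes next with probability at most $4/(\sigma k(I))$.

Modify the method so that it switches permanently to Random-Edge as soon as it draws a size $h>\min(\zeta n,k(I)/2)$. Theorem 4.3 applies to the modified method. While $k(I)>\varepsilon n$, a switch requires $h>\zeta n$. Given the smallest exchanged index, $h-1$ is dominated by a binomial variable with parameters $n$ and $\zeta/10$. So for large $n$, a switch has probability at most $e^{-\zeta n/4}$ per counted iteration. After decreasing $c$, a union bound transfers the conclusion to the original method. ∎

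## 5. Conclusions

Random exchanges guarantee termination, but they do not give polynomial complexity, even on average and with a bounded condition number. Since almost all instances are typical, RAS and Random-Edge take $e^{\Omega(n)}$ expected iterations under both distributions for every sufficiently large fixed $\kappa$.

The results also constrain the choice of probabilities asked about in [6]. By Theorem 3.4, a polynomial version of generic RAS must have $\sigma=O(1/\sqrt{\log\kappa})$, so no fixed tuning works for all condition numbers. By Theorem 4.4, a common damping factor does not help, even if it depends on $n$ and $\kappa$.

Several questions remain. The thresholds for $\kappa$ in our proofs are far beyond the range of floating-point computation, and their true size is not determined here. The argument uses the randomness of the method, so it does not cover the deterministic method of [11]. It also does not exclude fast rules whose probabilities become increasingly unequal as $\kappa$ grows.
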